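# A Direct Proof of the Bethe Inference Capacity of MPNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic inference offers a natural way to measure the expressive power of graph neural networks. The central theorem of Xu & Zou (2024) states that message passing neural networks (MPNNs) can approximate the node and edge marginals of the Bethe approximation. Its proof simulates a double-loop algorithm and relies on the convergence theory of that algorithm. This paper proves the theorem without running any inference algorithm. We minimize the Bethe free energy over the marginals that depend only on Weisfeiler-Lehman colors, and show by Jensen's inequality that the minimizer is stationary for the unrestricted problem. The proof is self-contained and gives zero error with $2n$ layers on graphs with at most $n$ nodes.

## 1 Introduction

MPNNs and approximate inference in graphical models both compute by exchanging information along edges. Xu & Zou (2024) turn this resemblance into a hierarchy of expressive power, which rests on their Theorem 4. It says that if the potentials of a pairwise Markov random field (MRF) are determined by the Weisfeiler-Lehman test (1-WL), then an MPNN can approximate its Bethe marginals to any accuracy. Their proof, the only one we know, takes the double-loop algorithm of Yuille (2001) and follows four families of variables through both loops, matching each update to a network layer. The fact that this process approaches a solution is imported from Yuille's convergence analysis.

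In this work we observe that the theorem only needs a solution that depends on colors alone, since an MPNN can output any function of the colors. The obvious candidate is the point of least free energy among those with this symmetry. Averaging over color classes shows that it works. Beyond calculus, we use the extreme value theorem, Jensen's inequality and the data-processing inequality. There are no iterations to simulate, no multipliers, and no errors to control.

## 2 Background

Graphs are finite and undirected, with node set $\mathcal V$ and features $x_i\in\mathbb R^d$. The edge set $\mathcal E$ contains both orientations of each edge. We write $\mathcal N(i)$ for the neighbors of $i$ and $\{\!\{\cdot\}\!\}$ for multisets. For a distribution $p$ and a nonnegative vector $w$, let
$$D(p\|w)=\sum_a p(a)\log\frac{p(a)}{w(a)},$$
where terms with $p(a)=0$ vanish and terms with $p(a)>0=w(a)$ are $+\infty$. This function is convex in $p$. When $w$ is a distribution, it is the Kullback-Leibler divergence and is nonnegative. Entropy is denoted by $H$.

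**MPNNs.** An MPNN computes $h_i^0=x_i$ and $h_i^{t+1}=\phi_t(h_i^t,\{\!\{h_j^t\mid j\in\mathcal N(i)\}\!\})$, and $h_i$ denotes its final vector. As in the proof of Xu & Zou, the $\phi_t$ are arbitrary functions, including injective hashes.

**Weisfeiler-Lehman colors.** Let $c_i^0=x_i$ and $c_i^{t+1}=(c_i^t,\{\!\{c_j^t\mid j\in\mathcal N(i)\}\!\})$. The *color* of $i$ is the sequence $c_i=(c_i^0,c_i^1,\dots)$, so colors can be compared across graphs. We need two standard facts.

- **(W1)** The color $u$ of a node determines its feature and its number $d(u,v)$ of neighbors of each color $v$.
- **(W2)** Among graphs with at most $n$ nodes, $c_i^{2n}$ determines $c_i$.

Appendix A discusses earlier work, and Appendix B proves these two facts.

## 3 The Probabilistic Formulation

Each node carries a latent variable in a finite set $\mathcal Z$, as in the proof of Xu & Zou. The posterior is
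$$p(\mathbf Z\mid\mathbf X)\propto\prod_i\psi_i(z_i)\prod_{\{i,j\}}\psi_{ij}(z_i,z_j),$$
with one factor for each undirected edge, $\psi_i=\Psi_i(\cdot,x_i)$ and $\psi_{ji}=\psi_{ij}^{\top}$. The potentials are nonnegative, and we consider the graphs on which the posterior is defined, meaning that this product is not identically zero.

The potentials come from a *1-WL distinguishable 2-order* rule $\mathcal A$: the functions $\Psi_i$ and $\psi_{ij}$ depend only on the featureless 1-WL colors of the nodes involved. Our colors determine both the featureless colors and the features. Hence, across all graphs,
$$\psi_i\text{ depends only on }c_i,\qquad \psi_{ij}\text{ depends only on }(c_i,c_j).\tag{1}$$

**The Bethe approximation.** Let $\mathcal L$ be the polytope of families $r=(r_i,r_{ij})$ of distributions on $\mathcal Z$ and $\mathcal Z^2$, indexed by nodes and edges, such that $r_{ji}=r_{ij}^{\top}$, the first marginal of $r_{ij}$ is $r_i$, and $r_i,r_{ij}$ vanish wherever $\psi_i,\psi_{ij}$ do. It contains the true marginals, so it is nonempty. The Bethe free energy is
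$$F(r)=\sum_{i\in\mathcal V}D(r_i\|\psi_i)+\frac12\sum_{(i,j)\in\mathcal E}D\big(r_{ij}\,\|\,\psi_{ij}\cdot(r_i\otimes r_j)\big),\tag{2}$$
where the dot is the entrywise product. Expanding the logarithms gives
$$F(r)=\ell(r)-\sum_{i\in\mathcal V}H(r_i)+\frac12\sum_{(i,j)\in\mathcal E}I(r_{ij}),\tag{3}$$
where $\ell$ is linear and $I(r_{ij})=H(r_i)+H(r_j)-H(r_{ij})$ is the mutual information. In particular, $F$ is continuous on $\mathcal L$. The formula displayed by Xu & Zou is the version in which the edge potentials have absorbed the node potentials; (1) holds in either convention.

A point $q\in\mathcal L$ is *stationary* if the derivative of $F$ at $q$ vanishes along every segment of $\mathcal L$ that has $q$ as its midpoint. For positive $q$, this is the usual Lagrange condition.

**Problem setup.** We seek an MPNN whose decoded outputs form a stationary point. These points are the "local extrema" of Xu & Zou: their proof expressly admits saddle points (their Appendix G.2), and they characterize the extrema by the Lagrange equations (their Appendix G.3). Proposition 4 shows that saddle points have to be admitted.

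## 4 Analysing the Inference Capacity of MPNNs

### 4.1 On MPNNs and the Bethe Approximation

Call $r\in\mathcal L$ *color-constant* if $r_i$ depends only on $c_i$ and $r_{ij}$ only on $(c_i,c_j)$. These points form a compact set $\mathcal L^{\rm col}$.

**Theorem 1.** *There are decoders $f,g$, depending only on $\mathcal Z$, with the following property. For every 1-WL distinguishable 2-order $\mathcal A$ and every $n$, there is an MPNN with $2n$ layers such that, on every graph with at most $n$ nodes,*
$$q_i=f(h_i)\quad(i\in\mathcal V),\qquad q_{ij}=g(h_i,h_j)\quad((i,j)\in\mathcal E)$$
*form a stationary point of $F$. This point minimizes $F$ over $\mathcal L^{\rm col}$, and it is positive if the potentials are positive.*

Theorem 4 of Xu & Zou asks that the divergences of $f(h_i)$ from $q_i$ and of $g(h_i,h_j)$ from $q_{ij}$ be at most $\epsilon$. Here both are zero, so one network serves every $\epsilon>0$.

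The main step of the proof concerns a single graph.

**Lemma 2.** *$F$ attains its minimum on $\mathcal L^{\rm col}$. Every minimizer is stationary in $\mathcal L$, and is positive if the potentials are positive.*

Since one network must handle many graphs, the minimizers have to be chosen consistently.

**Lemma 3.** *For each $\mathcal A$ there is one table $(Q_u,Q_{uv})$, indexed by colors and pairs of adjacent colors, such that on every graph the point $q_i=Q_{c_i}$, $q_{ij}=Q_{c_ic_j}$ minimizes $F$ over $\mathcal L^{\rm col}$.*

The network computes the color of each node and returns its row of the table. Appendix C contains the complete proof.

*Remark.* By induction on layers, the outputs of any MPNN depend only on colors. So no MPNN with outputs in $\mathcal L$ achieves a lower free energy than ours. If all nodes have different colors, for example because their features differ, then $q$ is a global minimizer of $F$.

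### 4.2 On Saddle Points

One might hope to obtain a local minimum over all of $\mathcal L$ on every graph. No network can do this, even approximately.

**Proposition 4.** *Consider $K_{3,3}$ with identical features, $\mathcal Z=\{0,1\}$, $\psi_i\equiv1$, and $\psi_{ij}(a,b)$ equal to $4$ if $a\ne b$ and $1$ otherwise. For some $\epsilon>0$, no MPNN and decoders approximate the marginals of a local minimum of $F$ within divergence $\epsilon$.*

*Remark.* This proposition, proved in Appendix D, only delimits the statement of Theorem 1. It plays no part in its proof.

## 5 Conclusion

We have shown that MPNNs represent Bethe marginals because the best color-constant marginals are already stationary. This replaces the simulation and convergence of a nested algorithm by an averaging argument, and it makes the representation exact. Like the original theorem, the result concerns expressive power and does not assert that the network is small or easy to train.

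# Appendix

## A Extended Related Works

**Lifted inference.** Singla & Domingos (2008) and Kersting et al. (2009) showed that belief propagation respects color classes. Convex variational problems were restricted to automorphism orbits by Bui et al. (2013), and to equitable partitions by Mladenov & Kersting (2015), whose work is the closest precedent for our averaging step. Those results need convexity, which $F$ lacks in general. Chen et al. (2020) optimize a Bethe objective with parameters tied by colors in order to speed up inference.

**The Bethe free energy.** The convex upper bound $M$ in Appendix C.1 is the bound behind the outer loop of Yuille (2001). We verify it directly and use it once. Yedidia et al. (2005) showed that positive potentials force local minima into the interior; we prove the version needed for $\mathcal L^{\rm col}$. Dembo et al. (2013) give a related variational characterization of the Bethe prediction on unimodular trees. Lemma 2 is an analogue, for color classes, of the symmetric criticality principle of Palais (1979).

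**Expressiveness of MPNNs.** Computing colors by injective layers is due to Xu et al. (2019) and Morris et al. (2019). Chen et al. (2022) combine this with averaging over color classes to represent solutions of linear programs. The edge count in Appendix C.2 is familiar from the theory of graph covers (Leighton, 1982).

## B Weisfeiler-Lehman Tests

*Proof of (W1) and (W2).* Take two graphs with at most $n$ nodes each. Passing to their disjoint union changes no color. Each round refines the partition of its nodes by $c^t$, and once a round splits no class, no later round does. At most $2n-1$ rounds can split a class. So equality of $c^{2n}$ implies equality of colors, which is (W2).

If two nodes have the same color, they agree in $c^0$ and $c^{2n+1}$. They therefore have the same feature and the same multiset of neighboring values of $c^{2n}$. By (W2), they have the same multiset of neighboring colors, which is (W1). $\square$

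## C Proof w.r.t. MPNNs

### C.1 Proof of Lemma 2

**Averaging.** Given $r\in\mathcal L$, let $\bar r_i$ be the mean of $r_k$ over the nodes with $c_k=c_i$. Let $\bar r_{ij}$ be the mean of $r_{kl}$ over the edges with $(c_k,c_l)=(c_i,c_j)$. Every node of color $c_i$ starts the same number $d(c_i,c_j)$ of these edges, so the first marginal of $\bar r_{ij}$ is $\bar r_i$. Reversing edges gives $\bar r_{ji}=\bar r_{ij}^{\top}$, and the required zeros are preserved by (1). Thus $\bar r\in\mathcal L^{\rm col}$. In particular, this compact set is nonempty, and $F$ has a minimizer $q$ on it.

**Stationarity.** Freeze the product $r_i\otimes r_j$ in (2) at $q$:
$$M(r)=\sum_{i\in\mathcal V}D(r_i\|\psi_i)+\frac12\sum_{(i,j)\in\mathcal E}D\big(r_{ij}\,\|\,\psi_{ij}\cdot(q_i\otimes q_j)\big).$$
Since $r_{ij}$ has marginals $r_i$ and $r_j$, this adds $D(r_i\|q_i)+D(r_j\|q_j)\in[0,\infty]$ to each edge divergence. Hence
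$$M(r)=F(r)+\sum_{(i,j)\in\mathcal E}D(r_i\|q_i)\ \ge\ F(r).$$
Within each class of nodes or edges, all terms in the definition of $M$ apply the same convex function. Jensen's inequality gives $M(\bar r)\le M(r)$. Therefore, for every $r\in\mathcal L$,
$$F(q)\ \le\ F(\bar r)\ \le\ M(\bar r)\ \le\ M(r)\ =\ F(r)+\sum_{(i,j)\in\mathcal E}D(r_i\|q_i).\tag{4}$$

Now suppose $r=q+t\delta$ lies in $\mathcal L$ for small $t$ of both signs. Then $\delta$ vanishes wherever $q$ does, so $F(r)$ and the last sum in (4) are smooth near $t=0$. That sum is nonnegative and vanishes at $t=0$, so it is $O(t^2)$. Thus $F(q+t\delta)\ge F(q)-O(t^2)$ for both signs of $t$, and the derivative at $0$ vanishes.

**Positivity.** Suppose the potentials are positive. In each of the distributions $q_i$ and $q_{ij}$, replace each variable independently with probability $t$ by a fresh uniform sample. This gives a point $q^t\in\mathcal L^{\rm col}$ with $q^t-q=O(t)$. In (3), the term $\ell$ changes by $O(t)$, and so does the entropy contribution of each positive entry of $q$. A zero entry that becomes $\Theta(t)$ adds entropy $\Theta(t\log\frac1t)$, which dominates these changes as $t\to0$.

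If $q_i(a)=0$, then $q_i^t(a)=t/|\mathcal Z|$, so the total node entropy rises by $\Theta(t\log\frac1t)$. Independent noise cannot increase mutual information, by the data-processing inequality. So (3) gives $F(q^t)<F(q)$ for small $t$, a contradiction.

All $q_i$ are therefore positive, and the node entropies change by only $O(t)$. If $q_{ij}(a,b)=0$, then $q_{ij}^t(a,b)\ge t(1-t)q_i(a)/|\mathcal Z|$, so the total edge entropy rises by $\Theta(t\log\frac1t)$. Again $F(q^t)<F(q)$, a contradiction. $\square$

### C.2 Proof of Lemma 3

Let $S$ be the set of colors of a connected graph. Starting from any one of its members, we recover $S$ by repeatedly passing from a color $u$ to the colors $v$ with $d(u,v)>0$. Hence two such sets are equal or disjoint.

If $n_u$ nodes have color $u$, counting edges gives $n_ud(u,v)=n_vd(v,u)$. By connectivity, $S$ determines the proportions $w_u=n_u/|\mathcal V|$. A point of $\mathcal L^{\rm col}$ is a list $(r_u,r_{uv})$ whose constraints depend only on $S$, and by (1),
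$$\frac{F(r)}{|\mathcal V|}=\sum_{u\in S}w_u\Big[D(r_u\|\psi_u)+\frac12\sum_{v:\,d(u,v)>0}d(u,v)\,D\big(r_{uv}\,\|\,\psi_{uv}\cdot(r_u\otimes r_v)\big)\Big].$$
So all connected graphs with color set $S$ pose the same minimization problem. Fix one minimizer for each $S$. The sets $S$ are disjoint, so these choices form a single table. It also minimizes $F$ over $\mathcal L^{\rm col}$ on a disconnected graph, because it minimizes the contribution of every component. $\square$

### C.3 Proof of Theorem 1

There are at most continuum many colors and values $c_i^t$, so we can fix an injective coding $\langle\cdot\rangle$ of them by positive reals. Let layer $t$ compute $\langle c_i^t\rangle$, for $1\le t\le2n$. By (W2), the last value determines $u=c_i$. We may therefore compose the last layer with the map that returns
$$h_i=\Big(\langle u\rangle,\ Q_u,\ \big(\langle v\rangle,Q_{uv}\big)_{v:\,d(u,v)>0}\Big),$$
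where $Q$ is the table of Lemma 3 and the final list is padded with zeros to $n-1$ blocks.

Let $f(h)$ read the $|\mathcal Z|$ entries after the first entry of $h$. Let $g(h,h')$ read the matrix in the block of $h$ whose key is the first entry of $h'$. These decoders depend only on $\mathcal Z$. They return $f(h_i)=Q_{c_i}$ and, for every edge, $g(h_i,h_j)=Q_{c_ic_j}$. By Lemma 3, this point minimizes $F$ over $\mathcal L^{\rm col}$, and Lemma 2 gives the remaining claims. $\square$

*Remark.* If the features range over a finite set, ordinary layers suffice. With one-hot codes for the intermediate values $c_i^t$, sum aggregation records the neighboring multiset. Every update is then a function on a finite set, which a ReLU network can interpolate exactly.

## D Proof w.r.t. Saddle Points

*Proof of Proposition 4.* Every MPNN gives all six nodes the same representation, so it decodes the same matrix on all directed edges. If the claim fails, Pinsker's inequality yields a sequence of local minima in which the differences between edge matrices tend to zero.

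The positivity argument of Appendix C.1 applies to any local minimum over $\mathcal L$, so these points are positive and stationary. Positive stationary points are the beliefs of fixed points of belief propagation (Yedidia et al., 2005). In this model, that means there are numbers $y_{ij}>0$ with
$$q_{ij}(a,b)\propto\psi_{ij}(a,b)\,y_{ij}^{\,a}\,y_{ji}^{\,b},\qquad y_{ij}=\prod_{k\in\mathcal N(i)\setminus\{j\}}\frac{4+y_{ki}}{1+4y_{ki}}.$$
Every $y_{ij}$ lies in $[1/16,16]$, so we can pass to a convergent subsequence. In the limit all edge matrices agree, and hence all $y_{ij}=q_{ij}(1,0)/(4q_{ij}(0,0))$ have a common value $y$. It satisfies $y=\big(\frac{4+y}{1+4y}\big)^2$. The right side is decreasing, so $y=1$. The limit point thus has $q_i=(\frac12,\frac12)$ and $q_{ij}(0,1)=q_{ij}(1,0)=\frac25$.

For every $i$ on the left and $j$ on the right of $K_{3,3}$, move mass $t$ from $q_{ij}(0,1)$ to $q_{ij}(1,0)$, and update the node marginals accordingly. By (3), the second derivative of $F$ in this direction at the limit point is
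$$9\Big(\frac52+\frac52\Big)-6\cdot2\cdot(2+2)=-3.$$
By continuity, it is also negative at all sufficiently late points of the subsequence. These points are therefore not local minima, a contradiction. $\square$
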